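# Stabilization by Sampling Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampling-controlled stochastic approximation keeps the stepsize fixed and regulates the number of observations averaged at each iteration. Its convergence theory presupposes that the noise-free recursion converges. We ask whether the choice of sample sizes alone can rescue a recursion that is unstable, and we answer this for the Robbins-Monro algorithm. If at most two eigenvalues are unstable at the root, a sequential sampling rule gives almost sure convergence, however large those eigenvalues are. With three or more there is a finite, sharp threshold, determined by an optimal stopping problem for Brownian motion. Below the threshold a single rule, which knows nothing about the problem, converges at essentially the usual Monte Carlo rate. Above it no rule converges, even if the root is known in advance. For gradient descent the attainable stepsize is at least $2/\lambda_3$, where $\lambda_3$ is the third largest Hessian eigenvalue. It is at most $(1+e)/\lambda_3$ when the noise covariance commutes with the Hessian.

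# 1 Introduction

A stochastic approximation algorithm looks for a root of a function that can be observed only with noise. The classical way to suppress the noise is to let the stepsize decrease [17]. Dupuis and Simha [6] showed that one may instead fix the stepsize and average a growing number of samples at each iteration. Efficient growth rates were determined by Pasupathy, Glynn, Ghosh and Hashemi [14], and rules that choose the sample size from the data were studied in [3, 8].

In all of this work, sampling serves to make a stochastic recursion imitate a convergent deterministic one. Recursions that do not converge with a fixed stepsize are expressly left aside in [6]. For these, accurate sampling only reproduces the failure. Recent results on large stepsizes [7] rely on the iterates reaching a region where the stepsize has become stable. For a root that is itself unstable, the standard results are theorems of nonconvergence [15, 16].

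Here we treat the sample size as a control variable. The update formula and the stepsize are given, and every sample drawn enters the average. The only decision is when to stop sampling. *Can this decision make an unstable recursion converge?* As far as we know, the question has not been considered. The mechanism available is the bias of an optionally stopped mean, which is normally regarded as a defect of sequential sampling (see, for example, [20]).

Our main result is a criterion, exact apart from borderline cases, in terms of an exponent $\chi$ of the unstable part of the linearized recursion. The exponent equals $-\infty$ precisely when the unstable dimension $k$ is at most two, reflecting the recurrence of Brownian motion. For isotropic expansion with $k\ge3$, the largest curable expansion factor is $e^{\gamma_k}$, where $k\gamma_k\to0.589\ldots$. In every dimension, an instability that expands volume by a factor less than $\sqrt{3/2}$ can be cured.

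Several earlier ideas enter. Optimal stopping of a scalar sample mean is the problem of Chow and Robbins [4], whose Brownian version was solved by Shepp [18] and Walker [19]. Their constant gives the limit above. Holding a map at an unstable fixed point by small interventions is the idea of [13]. Determinant conditions for stabilization are familiar from control over communication channels [2, 12], including channels that carry only timing information [10], and we borrow the minimum-energy argument used there. Those settings all have an actuator, which ours lacks. Our rule searches a countable family of controllers, as in [11]. The nonconvergence proof follows [15] in tracking the distance to an invariant manifold.

Section 2 explains the mechanism informally. Section 3 states the results, Section 4 gives applications, and Section 5 concludes. The proofs are in the Appendix.

# 2 The Sample Size as a Control

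Consider first a single variable and the function $f(x)=\lambda x$. The deterministic recursion is $x_{n+1}=(1-a\lambda)x_n$. Suppose that $|1-a\lambda|>1$. If we stop after $m$ samples at the point $x$, the next iterate is

$$Z_m=(1-a\lambda)x-a\bar\xi^m,$$

where $\bar\xi^m$ is the average of the errors. For small $m$ this tentative iterate is mostly noise. For large $m$ it is close to $(1-a\lambda)x$, which is worse than $x$. In between it may pass close to the root, and we can stop there.

To see how likely that is, let the errors have variance $a^{-2}$ and put $m=t/x^2$. For small $x>0$,

$$Z_m/x\approx(1-a\lambda)+W_t/t,$$

where $W$ is a Brownian motion. As a function of $1/t$, the process $W_t/t$ is again a Brownian motion. The tentative iterates therefore trace an entire Brownian path, backwards from infinity. On the line and in the plane this path visits every ball. In three dimensions it misses a small ball with high probability.

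Noise in stable directions is damped by the recursion, so only the unstable directions should count. To make this precise we must find the threshold, and we must also steer towards a root that is unknown.

# 3 Convergence and Nonconvergence

## 3.1 Definitions

- Let $D\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi$. At $x\in D$ we can draw i.i.d. samples $Y^j(x)=f(x)+\xi^j(x)$ with mean $f(x)$, whose law depends measurably on $x$. The averages of the first $m$ terms are $\bar Y^m(x)$ and $\bar\xi^m(x)$. For a fixed $a>0$ the algorithm is
$$X_{n+1}=\Pi\big(X_n-a\bar Y^{L_n}(X_n)\big),\tag{1}$$
with fresh samples at each iteration. A *sampling rule* chooses each $L_n\ge1$ as a finite stopping time for the current samples. It may also use the past and independent randomization. We write $S_n=L_0+\dots+L_{n-1}$.

- Let $W$ be a standard Brownian motion in $\mathbb R^k$. Put $U_t=W_t/t$ and $U_\infty=0$. Let $\mathcal T$ be the set of stopping times with values in $[t_0,\infty]$ for some constant $t_0>0$, and define
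$$\mathcal R\varphi(y)=\inf_{\tau\in\mathcal T}E\,\varphi(y+U_\tau).$$
For any unit vector $\mathbf e$, the best logarithmic contraction obtainable by stopping is
$$\gamma_k=\sup_{\tau\in\mathcal T}E\big[-\log|\mathbf e+U_\tau|\big].$$

- For an invertible $k\times k$ matrix $N$, put $v_0(u)=\log|u|$ and $v_{n+1}(u)=\mathcal Rv_n(Nu)$. The *optimal exponent* of $N$ is
$$\chi(N)=\lim_{n\to\infty}\frac1n\sup_{|u|=1}v_n(u).\tag{2}$$
The Appendix shows that the limit exists in $[-\infty,\infty)$. For $k=0$ we set $\chi=-\infty$.

- Let $\alpha=0.8399\ldots$ be the root of $\alpha=(1-\alpha^2)\int_0^\infty e^{\alpha s-s^2/2}\,ds$, and put $\gamma_*=2(1-\alpha^2)=0.5890\ldots$.

## 3.2 Assumptions and Results

**Assumptions:**

*B*1. *A simple root.* The function $f$ is continuous on $D$ and has exactly one zero $x^*$, which is interior. It is $C^1$ near $x^*$, and $A=f'(x^*)$ is invertible.

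*B*2. *Moments.* Every moment of $\xi^1(x)$ is bounded on $D$. The covariance $\Sigma(x)$ is continuous at $x^*$, and $\Sigma=\Sigma(x^*)$ is positive definite.

*B*3. *Densities.* The errors have densities $p_x$ with $\sup_{x,z}p_x(z)<\infty$ and $\inf_{x\in D,|z|\le R}p_x(z)>0$ for every $R$.

No monotonicity or stability is assumed. Put $M=I-aA$ and $\Gamma=a^2\Sigma$. For $\rho\ge1$, split $\mathbb R^d=E_-\oplus E_+$ into the invariant subspaces of $M$ belonging to eigenvalues of modulus $<\rho$ and $\ge\rho$. Let $k=\dim E_+$. Choose a linear map $J:\mathbb R^d\to\mathbb R^k$ with kernel $E_-$ and $J\Gamma J^\top=I$, and define $N_\rho$ by

$$JM=N_\rho J.$$

This determines $N_\rho$ up to orthogonal conjugation. In particular, $N_1$ is the unstable part of $M$, in coordinates that make the noise isotropic.

The first two theorems evaluate $\chi$. The last two show that it governs (1).

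**THEOREM 1:**

(i) If $k=1$ or $2$, then $\gamma_k=\infty$ and $\chi(N)=-\infty$ for every $N$.

(ii) If $k\ge3$, then $\frac1{e(k-2)}\le\gamma_k\le\frac1{k-2}$. With $s_{\min},s_{\max}$ the extreme singular values of $N$,
$$\log s_{\min}-\gamma_k\le\chi(N)\le\log s_{\max}-\gamma_k.$$

(iii) $k\gamma_k\to\gamma_*$ as $k\to\infty$.

**PROOF:** See the Appendix.

**THEOREM 2:** Let all eigenvalues of $N$ have modulus at least one.

(i) If $|\det N|<\sqrt{3/2}$, then $\chi(N)<0$.

(ii) For each $c<\gamma_*$ there is a $\delta>0$, independent of $k$, such that $\|N\|\le1+\delta$ and $\log|\det N|\le c$ imply $\chi(N)<0$. This fails for every $c>\gamma_*$.

**PROOF:** See the Appendix.

**THEOREM 3:** There is a sampling rule, depending only on $a$ and $d$, with the following property. For every problem satisfying $B1$–$B3$ with $\chi(N_1)<0$, and every $X_0\in D$, almost surely $X_n\to x^*$ geometrically and
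$$S_n^{\beta}\,|X_n-x^*|\to0\qquad\text{for all }\beta<1/2.$$

**PROOF:** See the Appendix.

**THEOREM 4:** Assume $B1$–$B3$, and suppose that $\chi(N_\rho)>0$ for some $\rho>1$. Then $P[X_n\to x^*]=0$ for every $X_0$ and every sampling rule, even one that depends on $f$, $x^*$ and the error laws.

**PROOF:** See the Appendix.

## 3.3 Discussion

If $M$ has no eigenvalue on the unit circle, then $N_\rho=N_1$ for $\rho$ slightly greater than one. Theorems 3 and 4 then decide every case except $\chi(N_1)=0$. Knowing the root does not move the threshold.

The sequential nature of the decision matters. For $k\ge2$ the function $\log|y|$ is subharmonic, so $E\log|y+U_t|\ge\log|y|$ at each fixed time $t$. All of $\gamma_k$ thus comes from optional stopping. There is no conflict with theorems on avoidance of unstable points, since the stopped errors need not be centered.

The rule in Theorem 3 keeps an estimate of the root, refreshes it periodically from a large batch, and otherwise stops sampling so as to steer towards it. It finds its tuning constants by trial and error. That search may be extremely long, so the theorem describes what is attainable and does not offer a practical procedure.

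The lower bound in $B3$ is used only to return near the root after a failed trial. The upper bound is used only in Theorem 4.

# 4 Applications

Throughout this section $B1$–$B3$ are in force. We call $a$ *admissible* if the rule of Theorem 3 converges almost surely, and *inadmissible* if every rule converges with probability zero.

## 4.1 Gradient Descent

Let $f$ be a gradient, with Hessian eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ at $x^*$. The deterministic recursion is unstable as soon as $a>2/\lambda_1$.

**COROLLARY 1:**

(i) If $d\le2$, every stepsize is admissible. If $d\ge3$, every $a<2/\lambda_3$ is admissible.

(ii) If $\Sigma$ commutes with $A$ and $a>(1+e^{1/(j-2)})/\lambda_j$ for some $j\ge3$, then $a$ is inadmissible.

(iii) If $A=\lambda I$ and $d\ge3$, then for any $\Sigma$ the stepsizes below $a_c=(1+e^{\gamma_d})/\lambda$ are admissible and those above it are inadmissible. As $d\to\infty$, $a_c\lambda=2+(\gamma_*+o(1))/d$.

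**PROOF:** In (i), $N_1$ has dimension at most two. In (ii), take $\rho=a\lambda_j-1$. In a common eigenbasis of $A$ and $\Sigma$, the matrix $N_\rho$ is diagonal, has dimension at least $j$, and has $s_{\min}=\rho$. Hence $\chi(N_\rho)\ge\log\rho-1/(j-2)>0$. In (iii), part (i) covers $a\lambda<2$. Otherwise $N_1=(1-a\lambda)I$ and $\chi(N_1)=\log(a\lambda-1)-\gamma_d$. $\square$

## 4.2 Roots That Are Unstable for Every Stepsize

If $A$ has an eigenvalue with nonpositive real part, reducing the stepsize does not stabilize the deterministic recursion.

**COROLLARY 2:** Let $\mu_1,\dots,\mu_d\in\mathbb C$ be the eigenvalues of $A$. Every $a$ with $a\sum_i|\mu_i|\le1/5$ is admissible.

**PROOF:** We have $|\det N_1|\le\prod_i(1+a|\mu_i|)\le e^{1/5}<\sqrt{3/2}$. $\square$

As an example, take simultaneous descent-ascent on the bilinear function $x^\top Cy$, with $C$ square and invertible. The eigenvalues of $M$ are $1\pm ia\sigma_j$, where $\sigma_j$ are the singular values of $C$, so all are unstable. Here $|\det N_1|=\prod_j(1+a^2\sigma_j^2)$. By Theorem 2(i), $a$ is admissible whenever $a\|C\|_F\le0.45$.

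# 5 Conclusions

Control of the sample size can stabilize a recursion as well as remove its noise. It can overcome arbitrary expansion in two directions, and a sharply limited amount in three or more. We have not settled the case $\chi=0$, or all cases with eigenvalues on the unit circle. We know no closed form for $\gamma_3$. The best constant in Theorem 2(i), which lies between $\sqrt{3/2}=1.22\ldots$ and $e^{\gamma_*}=1.80\ldots$, also remains to be found.

# Appendix

We take $x^*=0$, and write $T(x)=x-af(x)$ and $Z_m=x-a\bar Y^m(x)=T(x)-a\bar\xi^m(x)$. The constant $C$ may change from line to line. Since $\bar\xi^m$ is a reversed martingale, Doob's inequality gives
$$E\sup_{m\ge n}|\bar\xi^m(x)|^2\le C/n.\tag{3}$$

For $c>0$ the process $cU_{c^2t}$ has the law of $U$, and $B_s=U_{1/s}$ is a standard Brownian motion. Hence, for $k\ge3$,
$$P\Big[\inf_t|y+U_t|\le\delta\Big]=\min\{1,(\delta/|y|)^{k-2}\}.\tag{4}$$
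A stopping time may be replaced by $\infty$ on any event known at that time, so
$$\mathcal R\varphi(y)=\inf_{\tau\in\mathcal T}E\min\{\varphi(y+U_\tau),\varphi(y)\}.\tag{5}$$
Doing this on $\{\tau<t_0\}$ and letting $t_0\to0$ approximates any positive stopping time by members of $\mathcal T$. Allowing $\tau$ to depend also on a process independent of $W$ does not change $\mathcal R$, as one sees by conditioning on that process.

Let $\mathcal H$ be the set of continuous $\Phi:\mathbb R^k\setminus\{0\}\to\mathbb R$ with $\Phi(cu)=\Phi(u)+\log c$ for $c>0$. We set $\Phi(0)=-\infty$. Any two members of $\mathcal H$ differ by a bounded function away from the origin. Write $\mathcal B\Phi(u)=\mathcal R\Phi(Nu)$. This operator is monotone and commutes with adding constants.

**LEMMA:** Let $k\ge3$.

(i) $\mathcal R$ and $\mathcal B$ map $\mathcal H$ into itself. The limit (2) exists, and $\chi(cN)=\chi(N)+\log c$ for $c>0$. For $\Phi\in\mathcal H$, $\mathcal B\Phi\le\Phi+\kappa$ implies $\chi\le\kappa$, and $\mathcal B\Phi\ge\Phi+\kappa$ implies $\chi\ge\kappa$.

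(ii) If $\chi(N)<0$, some $\Phi\in\mathcal H$ satisfies $\mathcal B\Phi<\Phi$.

(iii) If $\chi(N)>0$ and all eigenvalues of $N$ have modulus greater than one, then $\mathcal B\Phi\ge\Phi+\kappa$ for some $\Phi\in\mathcal H$ and $\kappa>0$.

**PROOF:** (i) Scaling gives the homogeneity of $\mathcal R\Phi$. The function $\Phi\vee(-b)$ is uniformly continuous, and hence so is $\mathcal R(\Phi\vee(-b))$. By (4), the latter differs from $\mathcal R\Phi$ by $O(e^{-b})$ on the unit sphere as $b\to\infty$. Thus $\mathcal R\Phi\in\mathcal H$. Monotonicity makes $\max_{|u|=1}v_n(u)$ subadditive in $n$. The other assertions follow by iterating $\mathcal B$.

(ii) Choose $n$ with $v_n\le v_0-1$, and put $\Phi=\min_{0\le i<n}(v_i+i/n)$. Then
$$\mathcal B\Phi\le\min_{0\le i<n}(v_{i+1}+i/n)\le\Phi-1/n.$$

(iii) Choose $\kappa\in(0,\chi)$ and a norm with $\|Nu\|\ge e^{4\kappa}\|u\|$. Put $\ell=\log\|\cdot\|$ and
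$$\Phi_0=\ell,\qquad\Phi_{n+1}=\min\{\ell,\mathcal B\Phi_n-\kappa\},\qquad m_n=\max(\ell-\Phi_n).$$
The $\Phi_n$ form a decreasing sequence in $\mathcal H$. We claim that $m_n$ is bounded. All constants below are independent of $n$.

Suppose $m_n>0$ and put $\Psi=\Phi_n+m_n$, so that $\ell\le\Psi\le\ell+m_n$. Take $u$ with $\|u\|=1$ and $\Phi_n(u)=-m_n$. Then
$$-m_n=\mathcal B\Phi_{n-1}(u)-\kappa\ge\mathcal B\Phi_n(u)-\kappa.$$
So there is a $\tau\in\mathcal T$ for which $Z=Nu+U_\tau$ satisfies $E\Psi(Z)\le2\kappa$.

The variable $\Delta=(\ell(Nu)-\ell(Z))^+$ has mean at least $2\kappa$, and its second moment is bounded by (4). Since $U_t\to0$, there is a constant $t_1$ with $E[\Delta;\tau>t_1]\le\kappa$. By the Cauchy-Schwarz inequality, $P[\tau\le t_1]\ge2\pi_0$ for a constant $\pi_0>0$. Also $\Psi(Z)^-\le\Delta$, so $E\Psi(Z)^+\le C$. Markov's inequality gives a constant $C_1>0$ with
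$$P[\tau\le t_1,\ \Psi(Z)\le C_1]\ge\pi_0.$$

Thus $Nu+U_t$ meets $\{\Psi\le C_1\}$ during some interval $[t_0,t_1]$ with probability at least $\pi_0$. The Cameron-Martin density between drifts $Nu$ and $Nu'$ on $[0,t_1]$ has second moment $e^{|N(u-u')|^2t_1}$. Hence, for every $\|u'\|=1$, the path $Nu'+U_t$ meets the same set during $[t_0,t_1]$ with probability at least a constant $\pi_1>0$. Stop when it does, and otherwise at $\infty$. This gives $\mathcal B\Psi(u')\le C_2+(1-\pi_1)m_n$, that is,
$$\mathcal B\Phi_n\le\ell+C_2-\pi_1m_n.$$
If $\pi_1m_n>C_2$, then $\mathcal B\Phi_n-\kappa=\Phi_{n+1}\le\Phi_n$. By (i) this forces $\chi\le\kappa$, a contradiction. The claim follows.

By induction $\Phi_n\le\mathcal B^n\ell-n\kappa$, and so $v_n\ge v_0+n\kappa-C$. Choose $n$ with $v_n\ge v_0+1$ and put $\Phi=\frac1n\sum_{i<n}v_i$. The infimum of an average is at least the average of the infima, so $\mathcal B\Phi\ge\frac1n\sum_{i<n}v_{i+1}\ge\Phi+1/n$. $\square$

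**PROOF OF THEOREM 1:** For $\delta<1$, stop at the first $t\ge t_0$ with $|\mathbf e+U_t|\le\delta$, and let $t_0\to0$. This shows
$$\gamma_k\ge\log(1/\delta)\,P\big[|\mathbf e+B_s|\le\delta\text{ for some }s\big].$$
For $k\le2$ the probability is one. So $\gamma_k=\infty$ and $v_1\equiv-\infty$, proving (i).

For $k\ge3$, taking $\delta=1/e$ gives the lower bound in (ii). By (4), $\sup_t(-\log|\mathbf e+U_t|)$ is exponential with mean $1/(k-2)$, which gives the upper bound. The bounds on $\chi$ follow from Lemma (i), because $v_1(u)=\log|Nu|-\gamma_k$.

For (iii), use one sequence of scalar Brownian motions for all $k$, and let $\mathbf e=(-1,0,\dots,0)$. Put
$$F_k(s)=-k\log|\mathbf e+B_s/k|=-\frac k2\log\Big(1-\frac{2B^1_s}k+\frac{|B_s|^2}{k^2}\Big),\qquad F(s)=B^1_s-\frac s2.$$
By scaling and (5), $k\gamma_k=\sup_\tau EF_k(1/\tau)^+$.

Since $|B_s|^2/k\to s$, we have $F_k\to F$ in probability, uniformly on compact intervals. By (4) and the Markov property,
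$$P\Big[\sup_{s\ge s_0}F_k(s)\ge0\Big]=E\min\{1,e^{(k-2)F_k(s_0)/k}\}\to E\min\{1,e^{F(s_0)}\}.$$
The limit tends to zero as $s_0\to\infty$, because $F(s)\to-\infty$. Finally, $\sup F_k$ and $\sup F$ are exponential with means at most $3$, and so are uniformly integrable. Therefore $E\sup_s|F_k(s)^+-F(s)^+|\to0$, and $k\gamma_k$ converges to the left side of
$$\sup_{\tau\in\mathcal T}E\,\frac{(W^1_\tau-1/2)^+}{\tau}=\gamma_*.\tag{6}$$

To prove (6) we use the theorem of Shepp and Walker [18, 19] (see also [5, Lemma 1]). For $b>0$ and $x\le\alpha\sqrt b$, it states that
$$\sup_\tau E\,\frac{x+W^1_\tau}{b+\tau}=(1-\alpha^2)\int_0^\infty e^{sx-s^2b/2}\,ds.$$
Take $x=-1/2$. The value is unchanged on taking positive parts, since one can wait for the numerator to return to zero. It is then unchanged on passing to $\mathcal T$, by truncation. Letting $b\downarrow0$ gives (6) by monotone convergence. $\square$

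**PROOF OF THEOREM 2:** We may assume $k\ge3$. Suppose that, for every $v\ne0$, some positive stopping time satisfies
$$EU_\tau=v,\qquad\operatorname{Cov}U_\tau\preceq c_1|v|^2I+c_2vv^\top.\tag{7}$$
Let $\tilde N=\omega N$ with $\omega>1$, and put
$$Q=\sum_{j\ge1}\tilde N^{-j}(\tilde N^{-j})^\top,\qquad w=Q^{-1},\qquad q(u)=u^\top wu.$$
Then $\tilde NQ\tilde N^\top=Q+I$, and so $\det(I+w)=(\det\tilde N)^2$.

Given $u\neq0$, let $y=\tilde Nu$ and $v=-(Q+I)^{-1}y$. Since $y+v=-Qv$,
$$q(y+v)+|v|^2=y^\top(Q+I)^{-1}y=q(u).$$
By (7), $Eq(y+U_\tau)\le q(u)$ provided that
$$c_1\operatorname{tr}w+c_2\|w\|\le1.\tag{8}$$
In that case Jensen's inequality and Lemma (i), applied to $\frac12\log q$, give $\chi(\tilde N)\le0$. Hence $\chi(N)<0$.

(i) Let $\tau$ be the first time that $v^\top W_t=1$. Then $1/\tau$ has the law of $|v|^2\zeta^2$ with $\zeta$ standard normal. The component of $U_\tau$ along $v$ has the law of $|v|\zeta^2$. Given $\tau$, the orthogonal coordinates are independent and centered, with variance $1/\tau$. So (7) holds with $c_1=c_2=1$. For $\omega$ near one, $\operatorname{tr}w\le\det(I+w)-1\le1/2$, which gives (8).

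(ii) Fix a positive $c'\in(c,\gamma_*)$. By (6) and truncation, some scalar $\tau\in\mathcal T$ has
$$E[W^1_\tau/\tau]\ge c'+\tfrac12E[1/\tau]\ge\sqrt{2c'E[1/\tau]}.$$
Apply it to the component of $W$ along $v$, rescaled to make the mean equal to $v$. This gives (7) with $c_1=1/(2c')$ and a finite $c_2$ depending only on $c'$. Now
$$\|w\|\le\|\tilde N\|^2-1,\qquad\operatorname{tr}w\le(1+\|w\|)\log\det(I+w)\le2(1+\|w\|)(c+k\log\omega).$$
So (8) holds if $\delta$ is small in terms of $c$ and $c'$, and $\omega$ is then taken near one.

For $c>\gamma_*$, the matrix $N=e^{c/k}I$ has $\chi(N)=c/k-\gamma_k>0$ for all large $k$. $\square$

**PROOF OF THEOREM 3:**

*Step 1: the rule.* A *plan* consists of rational times $0<t_1<\dots<t_I$ and sets $O_1,\dots,O_I$. Here $O_I=\mathbb R^d$, and the other sets are finite unions of rational boxes. A *design* consists of:

- finitely many rational points $z_i$, each with a plan;
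- a rational $d\times d$ matrix $\Theta$;
- positive integers $K,\nu,b$ and rationals $r_0,q\in(0,1)$.

There are countably many designs. List them so that each appears infinitely often, and run a *trial* of each in turn.

A trial begins with one iteration of sample size one. We then reset the index $n$ to zero and put
$$c_0=X_0,\qquad r_n=r_0q^n,\qquad s_n=|X_n-c_n|+r_n.$$
The point $c_n$ is the current estimate of the root. There are two kinds of iteration.

- *Measuring*, when $\nu+1$ divides $n$. Take $L_n=\lceil K/s_n^2\rceil$ and set $c_{n+1}=X_n-\Theta\bar Y^{L_n}(X_n)$.
- *Steering*, otherwise. Use the plan of a point $z_i$ nearest to $(X_n-c_n)/s_n$. With $m_j=\lceil t_j/s_n^2\rceil$, take $L_n=m_j$ for the first $j$ such that $(Z_{m_j}-c_n)/s_n\in O_j$. Set $c_{n+1}=c_n$.

The trial is abandoned, and the next one begun, as soon as an iteration violates
$$s_n+|\bar Y^{L_n}(X_n)|\le b(n+1)^br_n.\tag{9}$$

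Now fix a problem with $\chi(N)<0$, where $N=N_1$. We construct a design whose trials have a positive probability of lasting forever.

*Step 2: a Lyapunov function.* We claim that there are $p\in(0,1]$, $\theta<1$ and a continuous $V$, positive off the origin and positively homogeneous of degree $p$, such that
$$\inf_{\tau\in\mathcal T}EV(Mz+\Gamma^{1/2}U_\tau)\le\theta V(z),\qquad z\in\mathbb R^d.\tag{10}$$

If $k=0$, take a norm in which $M$ contracts, and $\tau=\infty$. Otherwise take $\Phi$ from Lemma (ii), or $\Phi=\log|\cdot|$ if $k\le2$. For each unit $u\in\mathbb R^k$, some $\tau\in\mathcal T$ makes the mean of $\Delta=\Phi(Nu+U_\tau)-\Phi(u)$ negative. The variable $e^\Delta$ is integrable and $(e^{p\Delta}-1)/p\downarrow\Delta$ as $p\downarrow0$. So $Ee^{p\Delta}<1$ for some $p\le1$. With the same $\tau$, this persists for nearby $u$ and, by Jensen's inequality, for smaller $p$.

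Compactness and scaling now give constants $p$, $\theta_1<1$ and $t_0>0$ such that, with $V_1=e^{p\Phi}$, every $u$ has a stopping time satisfying
$$\tau\ge t_0/|u|^2,\qquad EV_1(Nu+U_\tau)\le\theta_1V_1(u).$$
For $u=0$ this means $\tau=\infty$.

Apply this with $u=Jz$ to the standard Brownian motion $J\Gamma^{1/2}W$. Let $z_-$ be the component of $z$ in $E_-$, and choose a norm on $E_-$ in which $M$ contracts. The lower bound on $\tau$ gives, for some $\theta_2<1$,
$$E\|(Mz+\Gamma^{1/2}U_\tau)_-\|^p\le\theta_2\|z_-\|^p+CV_1(Jz).$$
Hence $V(z)=V_1(Jz)+\epsilon\|z_-\|^p$ satisfies (10) when $\epsilon$ is small. Note that $V(z)$ is comparable to $|z|^p$.

*Step 3: one iteration.* Consider an iteration from $(X_n,c_n,r_n,s_n)=(x,c,r,s)$, with outcome $(X',c')$. Put $\Lambda=V(x)+V(c)+r^p$, so that $s^p\le C_0\Lambda$. Since $|X'|\le|Z_{L_n}|$ and $|f(x)|\le C|x|$, (3) gives
$$E|X'|^2\le C(|x|^2+s^2)\tag{11}$$
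for both kinds of iteration. The constant depends on the design only through its plans.

Fix $\epsilon>0$ with $\theta_*:=\theta+2\epsilon C_0<1$. Given a plan and a point $z$, let $\tau$ be the first $t_j$ with $Mz+\Gamma^{1/2}U_{t_j}\in O_j$. We first show that every $z$ has a plan for which
$$EV(Mz+\Gamma^{1/2}U_\tau)<\theta V(z)+\epsilon.\tag{12}$$
Take a nearly optimal time in (10), round it up to a fine rational grid, and cap it at a large time. By dominated convergence the cost changes little. On a finite grid an optimal rule is given by Borel stopping sets, because $U$ is Markov. Approximating these sets in measure by finite unions of rational boxes gives (12).

For a fixed plan, the left side of (12) is continuous in $z$, since $(\Gamma^{1/2}U_{t_j})_j$ is a nondegenerate Gaussian vector. By the Lebesgue number lemma we can choose finitely many rational $z_i$, with plans, such that (12) holds for every $|z|\le1$ under the plan of any $z_i$ nearest to $z$. Fix these points and plans.

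There is a $\delta>0$ such that a steering iteration satisfies
$$EV(X')\le\theta V(x)+2\epsilon s^p\qquad\text{whenever }s\le\delta,\ |c|\le\delta s.\tag{13}$$
Otherwise there is a sequence of counterexamples with $s\to0$ and $c/s\to0$. Along a subsequence the same plan is used and $x/s\to z$, with $|z|\le1$. By $B1$, $B2$ and the central limit theorem,
$$\big((Z_{m_j}-c)/s\big)_j\Rightarrow\big(Mz+\Gamma^{1/2}U_{t_j}\big)_j.$$
The boundaries of the $O_j$ are null sets, and the projection is inactive with probability tending to one. With the uniform integrability supplied by (11), $EV(X')/s^p$ converges to the left side of (12). This is a contradiction.

If instead $|c|>\delta s$, then $|x|+s\le C|c|$, and (11) gives $EV(X')\le CV(c)$. Therefore, if $|x|,|c|,r\le r_*\le\delta/3$, a steering iteration satisfies
$$EV(X')\le\theta_*V(x)+C\big(V(c)+r^p\big),\qquad c'=c.\tag{14}$$

In a measuring iteration, $c'=x-\Theta f(x)-\Theta\bar\xi^{L_n}$. Given $\epsilon_1>0$, choose $\Theta$ close to $A^{-1}$, $K$ large and $r_*$ small. Then, for $|x|,|c|,r\le r_*$,
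$$EV(X')\le C\Lambda,\qquad EV(c')\le\epsilon_1\Lambda.\tag{15}$$
The constants $C$ in (14) and (15) do not depend on $\epsilon_1$.

*Step 4: a successful design.* Run a trial without the test (9), and suppose $|X_0|\le r_0\le r_*$. Let $\sigma$ be the first $n$ with $\max\{|X_n|,|c_n|\}>r_*$, and put
$$\Lambda_n=E[V(X_n)+V(c_n);\,n\le\sigma].$$
When $\nu+1$ divides $n$, one application of (15) and $\nu$ applications of (14) give
$$\Lambda_{n+\nu+1}\le C(\theta_*^\nu+\epsilon_1)(\Lambda_n+r_n^p)+Cr_n^p,$$
with $C$ independent of $\nu$ and $\epsilon_1$. Choose these two so that $C(\theta_*^\nu+\epsilon_1)\le1/4$. This fixes $\Theta$, $K$ and $r_*$. Then choose $q$ with $q^{p(\nu+1)}\ge1/2$. Induction over blocks, together with (14) and (15) inside a block, shows that $\Lambda_n\le Cr_n^p$ for all $n$, with $C$ independent of $r_0$.

It follows that $P[\sigma<\infty]\le C\sum_nr_n^p$, which is at most $1/4$ for small $r_0$. By (3), we also have
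$$E\big[(s_n+|\bar Y^{L_n}(X_n)|)^p;\,n<\sigma\big]\le Cr_n^p.$$
So (9) fails before $\sigma$ with probability at most $Cb^{-p}\sum_n(n+1)^{-bp}$, which is at most $1/4$ for large $b$. This completes the design.

*Step 5: conclusion.* By $B3$, the opening iteration of a trial of this design gives $|X_0|\le r_0$ with probability at least some $\pi>0$, whatever the past. Each such trial therefore lasts forever with conditional probability at least $\pi/2$. The design is listed infinitely often, so almost surely some trial, possibly of another design, is never abandoned.

In any trial, (3) bounds the conditional probability of $|\bar\xi^{L_n}|>ns_n$ by $C/n^2$. By the Borel-Cantelli lemma and (9), the final trial satisfies $|f(X_n)|\le b(n+1)^{b+1}r_n$ for all large $n$. Assumption $B1$ gives $|x|\le C|f(x)|$ on $D$, so $|X_n|=O(n^{b+1}q^n)$. Since $s_n\ge r_n$, we have $S_n=O(q^{-2n})$. These two bounds prove the theorem. $\square$

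**PROOF OF THEOREM 4:** Write $N=N_\rho$. By Theorem 1(i), $k\ge3$. Take $\Phi$ and $\kappa$ from Lemma (iii).

*Step 1: transverse coordinates.* We use the pseudo-stable manifold theorem [9, Section 5], which does not require $M$ to be invertible. Applied after a cutoff near the origin, it gives a Lipschitz $C^1$ map $h:E_-\to E_+$, with $h(0)=0$ and $h'(0)=0$, such that $T$ sends points of its graph near the origin into the graph. Put
$$G(x)=J\big(x-h(x_-)\big).$$
Then $G$ is Lipschitz and $C^1$, $G'(0)=J$, and $G$ vanishes exactly on the graph.

Let $\hat x=x_-+h(x_-)$. Near the origin we have $G(T(\hat x))=0$, $J(x-\hat x)=G(x)$ and $|x-\hat x|\le C|G(x)|$. The map $G\circ T$ is $C^1$ with derivative $NJ$ at the origin. Hence
$$G(T(x))=NG(x)+o(|G(x)|)\qquad(x\to0).\tag{16}$$

*Step 2: close approaches are rare.* We claim that, uniformly in $x$, for all $\eta,n>0$,
$$P\Big[\min_{m\le n}|G(Z_m)|\le\eta\Big]\le C(\eta\sqrt n)^{1/4}.\tag{17}$$

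By [1], if i.i.d. vectors in $\mathbb R^d$ have density at most $K$, then $m^{-1/2}$ times the sum of $m$ of them has density at most $e^{d/2}K$. By Fubini's theorem, the part of $\{|G|\le2\eta\}$ in a ball of radius $R$ has volume at most $C\eta^kR^{d-k}$.

Fix an integer $n$ with $b:=\eta\sqrt n\le1$, and let $n\le m\le2n$. Use the ball about $T(x)$ of radius $b^{-1/(2d)}/\sqrt n$, and bound the probability of its complement by a moment of order $5d$. Since $k\ge3$,
$$P[|G(Z_m)|\le2\eta]\le Cb^{k-1/2}+Cb^{5/2}\le Cb^{5/2}.$$

Divide the integers of $[n,2n]$ into at most $3b^{-9/4}$ intervals of diameter at most $nb^{9/4}$. Consider one such interval, with first point $m_0$. By the Burkholder inequality,
$$\Big\|\max_m|\bar\xi^m-\bar\xi^{m_0}|\Big\|_{L^{20}}\le Cb^{9/8}/\sqrt n=C\eta b^{1/8}.$$
So $G(Z_m)$ moves by more than $\eta$ from $G(Z_{m_0})$ within this interval with probability at most $Cb^{5/2}$. A union bound gives
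$$P\Big[\min_{n\le m\le2n}|G(Z_m)|\le\eta\Big]\le Cb^{1/4}.$$
Summing over dyadic blocks proves (17), which is trivial when $\eta\sqrt n>1$.

Now let $y=G(T(x))\ne0$ and $r=|y|$. For $\delta\le1/2$, apply (17) to $m\le1/(\delta r^2)$ and (3) to larger $m$. This gives
$$P\Big[\inf_m|G(Z_m)|\le\delta r\Big]\le C\delta^{1/8}.$$
Consequently the variables $\Delta_m=\min\{\Phi(G(Z_m))-\Phi(y),0\}$ satisfy
$$E\sup_m\Delta_m^2\le C.\tag{18}$$

*Step 3: comparison with Brownian motion.* We show that, as $x\to0$ with $y\neq0$, uniformly over stopping times $L$,
$$E\Delta_L\ge\mathcal R\Phi(y)-\Phi(y)-o(1).\tag{19}$$
It suffices to consider a sequence along which $y/r$ converges to a unit vector $\mathbf e$. For large $H$, put
$$\varphi(z)=\max\{\min\{\Phi(z)-\Phi(\mathbf e),0\},-H\}.$$
This function is continuous, has compact support, and vanishes at $\mathbf e$. We make three replacements. Each changes the expectation by an amount that can be made arbitrarily small in the limit, uniformly in $L$.

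First, replace $\Delta_L$ by $\varphi(G(Z_L)/r)$. This is justified by (18) when $H$ is large.

Second, replace the cost by zero unless $t_0\le Lr^2\le t_1$. For small $t_0$, (17) shows that with high probability $G(Z_m)/r$ avoids the support of $\varphi$ for all $m\le t_0/r^2$. For large $t_1$, (3) shows that with high probability it stays close to $\mathbf e$ for all $m\ge t_1/r^2$.

Third, on the remaining range we have, uniformly,
$$G(Z_m)/r=\mathbf e-aJ\bar\xi^m/r+o_P(1).$$
By the invariance principle, $-aJ\bar\xi^{\lceil t/r^2\rceil}/r\Rightarrow U_t$ on $[t_0,t_1]$, and the limit is continuous. We may therefore drop the $o_P(1)$ term and round $Lr^2$ up to a fine fixed grid.

What remains is a stopping problem on a finite grid for a random walk, with bounded uniformly continuous costs and the option of never stopping at zero cost. The rescaled increments are independent of the past and converge in law to Brownian increments. By backward induction, the value converges to that of the Brownian problem on the grid. By (5), the latter is at least $\mathcal R\Phi(\mathbf e)-\Phi(\mathbf e)$. Since $\mathcal R\Phi-\Phi$ is continuous and homogeneous of degree zero, (19) follows.

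*Step 4: conclusion.* Because $\mathcal R\Phi\in\mathcal H$, (16) gives
$$\mathcal R\Phi(y)=\mathcal B\Phi(G(x))+o(1)\ge\Phi(G(x))+\kappa-o(1).$$
By (19), the origin has a neighborhood $O$ in the interior of $D$ such that, for $x\in O$ with $G(x)\ne0$ and every stopping time $L$,
$$\Phi(G(Z_L))\ge\Phi(y)+\Delta_L\ge\Phi(G(x))+\frac\kappa2+(\Delta_L-E\Delta_L).\tag{20}$$

If $n\ge1$ and $X_n\in O$, the projection was inactive, so $X_n$ is one of the countably many tentative iterates. Each of these has a density, and $\{G=0\}$ is a null set. Hence $G(X_n)\ne0$ almost surely on this event.

Apply (20) conditionally on the past at each $n\ge1$ with $X_n\in O$. The last terms in (20), taken to be zero at other times, are martingale differences with bounded variances by (18). Their partial sums are therefore almost surely $o(n)$. On the event $X_n\to0$, all late iterates lie in $O$ and are unprojected, so $\Phi(G(X_n))\to+\infty$ almost surely. But on the same event $G(X_n)\to0$, so $\Phi(G(X_n))\to-\infty$. The event therefore has probability zero. $\square$
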